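# Throughput Analysis of Priority-Aware Rings with Deflection Routing under Bursty Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority-aware ring networks-on-chip (NoCs) send a packet around for another lap when the ingress queue of its sink is full. Latency models for these NoCs take the deflection probability as an input. Hence, they cannot tell how many sinks a ring keeps busy when bursts overflow the queues. This paper studies that question for a ring of $L$ slots whose sinks have $K$ buffer places and a fixed service time $T$. Bursts have geometric lengths with mean $b$ and uniformly random destinations.

With one FIFO source, $M$ sinks and $b\ge 2K$, the reciprocal of the saturation throughput is within constant factors of
$$T/M+\min\{T,\,bT/L\}+\min\{b/K,\,\sqrt T\}.$$
As $M$, $b$ and $L/b$ tend to infinity, no pacing or admission rule keeps more than $\min_{k}\{T/k+(k-1)/2\}\approx\sqrt{2T}$ sinks busy. If $K\ge2$ and $T$ divides $L$, a simple rule attains this value by making the ring play Bulgarian solitaire. With ordinary sinks in the same limit and large $T$, both deflection probability and latency are lower at a suitable positive load than at vanishing load. Finally, a saturated ring of $N$ nodes that all send and receive keeps at most about $\sqrt{2N/\pi}$ sinks busy as $b\to\infty$.

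## 1 Introduction

Industrial NoCs are often built from rings in which packets in flight have priority over packets awaiting injection. A packet that finds its ingress queue full is deflected: it keeps its slot and tries again one lap later. This design needs no router buffers. It also lets a source move on to its next burst while the previous one is still being absorbed.

Mandal et al. [1] estimate the latency of these NoCs under bursty traffic. In their model, each attempt is deflected with a given probability $p_d$, whose derivation they leave for future work. This input hides two effects. *First,* packets are deflected because nearby packets have the same destination. *Second,* deflected packets decide which slots are free, and thus how densely the next burst is laid on the ring.

We ask what this feedback achieves: **how many sinks can a deflection ring keep busy?** A source that waits at a full sink keeps about one sink busy under long bursts. A ring with ample slots might be expected to keep $T$ sinks busy, since it can carry one packet per cycle. We show that the answer for a single source is of order $\sqrt T$, however long the ring is.

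The contributions are the following.

- For one FIFO source, we bound the throughput of every pacing and admission rule. For $K\ge2$ and $T\mid L$, a simple rule meets the bound as $M$, $b$ and $L/b$ grow (Theorems 1 and 2).
- For one source and sinks that accept whenever they have room, we determine the throughput up to absolute constants whenever $b\ge2K$ (Theorem 3).
- For such sinks and large $M$, $b$ and $L/b$, raising the load can divide the deflections per packet by order $\sqrt T$ and the latency by order at least $T^{1/4}$ (Theorem 4).
- For $N$ saturated sources and $b\to\infty$, we bound the number of busy sinks by an explicit quantity asymptotic to $\sqrt{2N/\pi}$, and give conditions for equality (Theorem 5).

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 contains the theorems and proofs. Section 5 evaluates the formulas, and Section 6 concludes.

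## 2 Related Work

Analytical models for priority-aware NoCs cover multiple traffic classes [2] and deflection with a given probability [1]. Rigorous results on slotted rings include waiting-time bounds [3] and stability conditions [4]. In all of these models, the time that a packet spends in the ring has a prescribed distribution.

Deflection caused by finite buffers has been studied by simulation for hierarchical rings [5] and by approximation for closed-loop conveyors [6]. An analysis of switches with deflection treats the deflected traffic as a constant fluid [7]. We have not found a proved throughput law for a ring whose deflections are caused by bursts.

Blocking in FIFO sources is classical. A large input-queued switch has throughput $2-\sqrt2$ per port [8], which falls to $1/2$ under long bursts [9]. An interleaved memory with $N$ modules serves about $\sqrt{\pi N/2}$ requests per cycle [10]. The sum that appears in [10] also appears in Theorem 5, through a different mechanism.

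We borrow three tools. The first is the description of the cycles of Bulgarian solitaire, due to Brandt [11] after work of Toom; see the survey [12]. The second is the last-exit argument behind the Markov chain tree theorem [13]. The third is Kingman's squaring of the queue recursion [14]. To our knowledge, the link between deflection routing and the solitaire is new.

## 3 Background and Overview

### 3.1 Assumptions and Notations

**Architecture:** The ring has $L$ slots, each carrying at most one packet, and one slot passes each node per cycle. Until Section 4.5, there is one source and there are $M$ sinks. The *class* of a packet is its destination.

*Attempt $t$* is the trip of the slot that leaves the source in cycle $t$. Each sink sees the attempts in order with a fixed lag, so we read its clock with that lag. A packet deflected in attempt $t$ also makes attempt $t+L$. Otherwise, the slot is free in cycle $t+L$, and the source fills it with its oldest waiting packet.

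Each sink holds at most $K$ packets, including the one in service. It serves them in FIFO order, taking $T$ cycles each. A *greedy* sink accepts a packet whenever it has room. The reservation mechanism that caps deflections in [1] is covered only by Theorem 2.

**Traffic:** Each packet independently starts a new burst with probability $1/b$. Each burst has an independent, uniformly chosen class. At load $\lambda$, a whole burst arrives in each cycle with probability $\lambda/b$. Thus, the packet inter-arrival times have the generalized geometric distribution used in [1].

**Metrics:** A *saturated* source always has a packet waiting. The system is then a finite Markov chain, and $\theta$ denotes its mean number of injections per cycle. Our statements about $\theta$ hold in every stationary regime. On average $\theta T$ sinks are busy, and with one source the fraction of deflected attempts is $p_d=1-\theta$.

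At load $\lambda$, let $N_d=p_d/(1-p_d)$ be the mean number of deflections per packet. Let $D$ be the mean time from arrival to the successful attempt. This latency omits only the final trip and the time inside the sink, which total at most $L+KT$ cycles.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $L$, $M$ | Numbers of slots and sinks |
| $K$, $T$ | Capacity and service time of a sink |
| $b$, $\lambda$ | Mean burst length and packet arrival rate |
| $\theta$ | Saturation throughput |
| $N_d$, $D$ | Mean deflections and mean latency per packet |

The proofs use two properties of the sinks.

**Lemma 1.** *(a) In $n$ consecutive attempts, a sink accepts at most $K+(n-1)/T$ packets.*

*(b) If a greedy sink deflects attempt $t$, then for each $i\le K$ it accepted at least $i$ attempts in $(t-iT,t)$.*

*Proof.* (a) An initially empty sink has $K$ free places and completes at most $(n-1)/T$ services. A nonempty sink has at least one place fewer and completes at most one service more.

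(b) The queue is full, so its $i$-th newest packet has moved forward at most $i-1$ places. That packet was therefore accepted less than $iT$ cycles ago. ∎

In particular, with greedy sinks, any $T$ consecutive slots reaching the source include a free one. Hence $\theta\ge1/T$.

### 3.2 Overview of the Approach

A burst injected at rate $\theta$ lies on the ring with density $\theta$. Its sink lowers this density by about $1/T$ per lap, so a typical packet makes about $\theta T/2$ attempts. A full ring then requires $\theta^2T/2\approx1$.

This calculation assumes evenly spread free slots and serves only as a guide. We first treat a canonical system in which it can be made exact. We then prove a general upper bound by counting attempts, and a matching lower bound by counting pairs of packets that obstruct each other.

## 4 Methodology

### 4.1 An Illustration with Framed Sinks

Suppose that $K\ge2$ and $T\mid L$, and divide the ring into *frames* of $T$ consecutive slots. A *framed* sink accepts only the first packet of its class in each passing frame. By induction, a packet accepted in $[iT,(i+1)T)$ leaves the sink by time $(i+2)T$. Hence, a framed sink always has room for the packet it selects.

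Define
$$\kappa(T)=\min_{k\in\{1,2,\dots\}}\Big\{\frac Tk+\frac{k-1}2\Big\}.$$
Then $\sqrt{2T}-\tfrac12\le\kappa(T)\le\sqrt{2T}$, by the arithmetic–geometric mean inequality and the choice $k=\lceil\sqrt{2T}\rceil$.

**Theorem 1.** *Fix $T$ and $K\ge2$, and consider one saturated source with framed sinks. As $M$, $b$ and $L/b$ tend to infinity with $T\mid L$, we have $\theta T\to\kappa(T)$.*

**Regular visits:** A *visit* of an arc of consecutive slots is one passage of that arc past the source. Call a visit *regular* if no burst starts during it, and the class of the current burst was absent from the arc at the end of its previous visit.

**Lemma 2.** *Let the source be saturated and the sinks greedy or framed. For an arc of $w$ slots, with $T\le w\le L$, each visit after the first is irregular with probability at most*
$$\delta(w)=\frac wb+\frac wM+\Big(1-\frac1b\Big)^{\lfloor (L-w)/(2T)\rfloor}.$$

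*Proof.* Condition on the history up to the end of the previous visit. This determines which of the next $L$ slots are free. Under either rule, any $2T$ consecutive slots include a free one. The last term therefore bounds the probability that no burst starts between the two visits.

If a burst does start, the current class is uniform, so it matches a class in the arc with probability at most $w/M$. Finally, at most $w$ packets are injected during the visit, and each starts a burst with probability $1/b$. ∎

**Reduction to the solitaire:** Sort the $T$ packets of a frame into piles by class. During a lap, the sinks remove one packet from each pile. At a regular visit, the freed slots form one new pile. This is a move of Bulgarian solitaire. For example, with $T=6$,
$$(6)\to(5,1)\to(4,2)\to(3,2,1)\to(3,2,1).$$

We use the following result [11; 12, Theorem 2]. Write $T=\binom k2+r$ with $0<r\le k$. After finitely many moves, every partition of $T$ has the form $(k-1+e_1,\,k-2+e_2,\,\dots,\,e_k)$, where $e\in\{0,1\}^k$ has $r$ ones. Each further move shifts $e$ cyclically.

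*Proof of Theorem 1.* Let $t_0=t_0(T)$ moves suffice for every initial partition. Over any $k$ later moves, the average number of piles is
$$k-1+\frac rk=\frac Tk+\frac{k-1}2\ge\kappa(T).$$
Each pile delivers one packet per lap. By Lemma 2, a frame has $t_0+k$ consecutive regular visits with probability at least $1-(t_0+k)\delta(T)$. Stationarity gives
$$\theta T\ge\kappa(T)\big(1-(t_0+k)\delta(T)\big),$$
and $\delta(T)\to0$. The matching upper bound is inequality (1) below. ∎

### 4.2 A Bound for Every Pacing and Admission Rule

We now let the source leave slots empty and let the sinks refuse packets, using any information. The source must still inject in FIFO order, and a packet keeps its slot until it is accepted. This includes pacing, credits and reservations. Here $\theta$ is the upper limit of the number of injections per cycle.

**Theorem 2.** *For one FIFO source under any such rule, almost surely, for every integer $k\ge1$,*
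$$\theta\le\frac1k+\frac{k-1}2\,\mu,\qquad\text{where }\ \mu=\Big(\frac1{\sqrt T}+\sqrt{\frac{K\theta}b}\Big)^2. \tag{1}$$
*If $b\ge2K$, then*
$$\theta\le\min\Big\{\frac MT,\ \ \frac{64}T\max\Big(1,\frac Lb\Big),\ \ \frac{2K}b+\sqrt{\frac8T}\Big\}. \tag{2}$$

*Proof.* Assume $\theta>0$, and take all rates along a sequence of horizons that attains $\theta$. Cut time into blocks of real length $u$. A *piece* is the set of packets of one burst that are injected in one block. By the law of large numbers, pieces occur at rate at most $1/u+\theta/b$.

**Successes at a given attempt:** The $j$-th attempts of the packets in a piece lie in a translate of its block. By Lemma 1(a), at most $K+u/T$ of them succeed. Thus, packets accepted at their $j$-th attempt have rate at most $(1/u+\theta/b)(K+u/T)$. This product equals $\mu$ for $u=\sqrt{KTb/\theta}$.

Packets that make a $j$-th attempt therefore have rate at least $\theta-(j-1)\mu$. There is one attempt per cycle, so summing over $j\le k$ gives $k\theta-\binom k2\mu\le1$. This is (1).

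Taking $k=\lceil\sqrt{2/\mu}\rceil$ gives
$$\theta\le\sqrt{2\mu}\le\sqrt{2/T}+\theta/2+K/b,$$
which is the third bound in (2). The first bound is the total service rate.

**Storage in the ring:** Suppose that $\theta T\ge64$, and put $u=8b/\theta$ and $\tau=bT/8$. Pieces have rate at most $9\theta/(8b)$. In each piece, at most $K+(u+\tau)/T\le3b/4$ packets are accepted within $\tau$ cycles of injection.

The remaining packets have rate at least $5\theta/32$, and each makes more than $\tau/L$ attempts. Hence $5\theta bT\le256L$, which gives the second bound. ∎

### 4.3 Ring with Greedy Sinks

Greedy sinks have no common frames, so different parts of the ring interact. Bursts may also wrap around the ring or repeat a class. The next theorem includes all these effects.

**Theorem 3.** *Consider one saturated source and greedy sinks, with any $L,M,K,T\ge1$ and $b\ge2K$. Then, with absolute implied constants,*
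$$\frac1\theta=\frac1{1-p_d}=\Theta(G),\qquad G=\frac TM+\min\Big\{T,\frac{bT}L\Big\}+\min\Big\{\frac bK,\sqrt T\Big\}.$$

*Proof.* Inequality (2) gives $1/\theta=\Omega(G)$. For the converse, the bound $\theta\ge1/T$ settles the case $b>L/36$. We therefore assume $b\le L/36$. The middle term of $G$ is then $bT/L$, and $G\ge1$.

A packet *holds* its slot from injection until the slot returns free to the source. Two packets of the same class *meet* if they hold slots at a common time. We compare the meetings that deflections require with those that injections create. At most $L^2$ pairs are present at any time, so boundary terms do not affect rates.

**Short rings, $L<3KT$:** Put $g=\lceil T/L\rceil$, so that $T\le gL<3KT$. Consider a deflection in attempt $t$ that is not among the first $g$ deflections of its packet. By Lemma 1(b), the packet meets at least
$$\min\{K,\lfloor gL/T\rfloor\}\ge \frac{gL}{3T}$$
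packets accepted in $(t-gL,t)$. Each pair is counted by at most $g$ deflections. Hence, meetings have rate at least $(1-\theta-g\theta)L/(3T)$.

On the other hand, a packet has on average $b-1$ later packets in its burst. When a burst starts, on average at most $L/M$ packets of its class hold slots, independently of its length. So meetings have rate at most $\theta(b-1+L/M)$. Comparing the two rates gives
$$1/\theta\le2+3bT/L+3T/M=O(G).$$

**Windows and conflicts:** From now on, let $L\ge3KT$. Divide the ring into $m=\lfloor L/(KT)\rfloor$ *windows*, each of between $KT$ and $2KT$ consecutive slots. By Lemma 1(a), a sink removes at most $3K$ packets from a window in one lap.

A *conflict* is a meeting of two packets in the same window or in neighboring windows. By Lemma 1(b), a packet deflected in attempt $t$ conflicts with $K$ packets accepted in $(t-KT,t)$. No pair is counted twice, since $KT<L$. Therefore,
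$$K(1-\theta)\le R_{\rm diff}+R_{\rm same}, \tag{3}$$
where the two terms are the rates of conflicts between different bursts and within one burst.

**Conflicts between bursts:** We claim that
$$R_{\rm diff}\le36\,\theta KT/M. \tag{4}$$
Consider a burst that starts in cycle $s$. Condition on the past and on its length $n$. Its class $c$ is still uniform. Call the $L$ packets of attempts $s-L,\dots,s-1$ *old*. The only earlier packets that can conflict with the burst are old packets of class $c$.

The slots used by the burst depend on $c$, so we introduce a reference list that does not. Imagine that injection stops before cycle $s$. List in order the times at which the slots of the old packets would first return free. Label each entry with the class of its old packet.

A sink reacts only to its own class. Hence, while the burst lasts, every entry whose label is not $c$ is a free slot in the real system. Each packet of the burst has one of two types:

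1. It is injected before cycle $s+L$, or into a slot freed by a sink other than $c$. It then uses an entry of the list.
2. It is injected from cycle $s+L$ on, into a slot freed by sink $c$.

Take the first $2n$ entries, or the whole list if it is shorter. If $c$ labels at most $n$ of them, the type-1 packets use only these entries. At most one class fails this condition. Each slot has at most $6KT$ old packets in its own and neighboring windows. Summed over all $c$, the type-1 conflicts thus number at most $(2n+n)\cdot6KT=18KTn$.

The burst lasts fewer than $nT$ cycles. So type-2 packets exist only if $nT>L$, and their slots were freed by attempts in $[s,s+nT-L)$. This interval meets at most $nT/L+1\le2nT/L$ visits of each window. An old packet of class $c$ therefore has at most $3\cdot3K\cdot2nT/L$ type-2 conflicts. Summing over all old packets gives $18KTn$ again.

The burst thus has at most $36KTn/M$ conflicts with earlier bursts on average. Bursts start at rate $\theta/b$ and have mean length $b$, which proves (4).

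**Short bursts, $b<48K\sqrt T$:** Counting all pairs within a burst gives $R_{\rm same}\le\theta b$. By (3) and (4),
$$1/\theta\le1+b/K+36T/M=O(G).$$
It remains to treat $b\ge48K\sqrt T$.

**Classes in a window:** Number the visits of all windows consecutively, so that $v+m$ is the next visit of the same window as $v$. During visit $v$, let $S_v$ packets be injected and $J_v$ bursts start. Let $P_v$ be the number of classes in the window after the visit.

For an integer $h\ge1$, let $B_v(h)$ count the bursts that inject a packet in any of the visits $v-im$ and $v-1-im$ with $0\le i<h$. Then
$$S_{v+m}\le3KP_v\le3K\big(4T/h+B_v(h)\big). \tag{5}$$

To prove the second inequality, take a class present at visit $v$ that belongs to none of these bursts. One of its packets was deflected in each of the preceding $h$ laps. By Lemma 1(b), its sink removed at least $Kh$ packets from the two windows in those laps. All of them were already present at visits $v-1-hm$ and $v-hm$. The two windows hold at most $4KT$ packets, so there are at most $4T/h$ such classes.

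Take $h=\lceil\sqrt T\rceil\le2\sqrt T$, and let $Y_v$ be the sum of $J$ over the $2h$ visits that define $B_v(h)$. Then $B_v(h)\le h+Y_v$, so
$$S_{v+m}\le3K\big(6\sqrt T+Y_v\big). \tag{6}$$

**Same burst, same lap:** Group the visits into laps of $m$. In this step, expectations also average over the $m$ windows. Write $\bar S=\mathbb E S=\theta L/m$, $\sigma^2=\mathbb E S^2$ and $a=K\sqrt T$.

Each injection starts a burst with probability $1/b$, independently of the past. Thus $\mathbb E(J-S/b)^2\le\bar S/b$, and
$$\|Y\|_2\le4\sqrt T\Big(\sigma/b+\sqrt{\bar S/b}\Big).$$
Multiplying (6) by $S_{v+m}$ and applying the Cauchy–Schwarz inequality gives
$$\sigma^2\le18a\bar S+12a\sigma^2/b+12a\sigma\sqrt{\bar S/b}.$$
Since $b\ge48a$, the second term is at most $\sigma^2/4$, and the third is at most $\sigma^2/4+3a\bar S$. Hence $\sigma^2\le42a\bar S$.

The packets injected in one lap form at most $\frac32\sum_v S_v^2$ conflicts among themselves. These conflicts have rate at most
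$$\frac{3m\sigma^2}{2L}\le63\,\theta K\sqrt T. \tag{7}$$

**Same burst, different laps:** Fix the lap of the earlier packet. Only the burst in progress at the end of that lap can contribute. It has on average $b-1$ further packets, independently of the past. Each of them conflicts with at most $3\max_vS_v$ packets injected in the lap.

Let $Z$ count the bursts started in the preceding $h+1$ laps, where $h$ is now arbitrary. By (5), $\max_vS_v\le3K(4T/h+1+Z)$, and $\mathbb EZ\le2h\theta L/b$. These conflicts therefore have rate at most
$$K\Big(\frac{36bT}{hL}+\frac{9b}L+18h\theta\Big)\le\frac K2+18K\theta\Big(1+\frac{144bT}L\Big), \tag{8}$$
where we chose $h=\lceil144bT/L\rceil$ and used $b\le L/36$.

Substituting (4), (7) and (8) into (3) gives $1/\theta=O(T/M+bT/L+\sqrt T)=O(G)$. ∎

Theorems 2 and 3 show that, for one FIFO source and $b\ge2K$, no pacing or admission rule improves on the greedy ring by more than a constant factor.

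### 4.4 Deflection and Latency below Saturation

A lightly loaded ring lays each burst in consecutive slots, which overwhelms its sink. A busier ring spreads the burst out. We now show that this benefit can outweigh the extra waiting at the source.

**Theorem 4.** *Consider one source and greedy sinks. Fix $T$ and $K$, and let $M$, $b$ and $L/b$ be sufficiently large in terms of $T$ and $K$. The following statements hold with absolute implied constants.*

*(a) As $\lambda\to0$, $\liminf N_d\ge T/4-1$ and $\liminf D\ge L(T/4-1)$.*

*(b) At some load $\lambda=\Theta(T^{-1/2})$, the system is stable and $N_d=O(\sqrt T)$.*

*(c) At some load $\lambda=\Theta(T^{-3/4})$, the system is stable, $N_d=O(T^{3/4})$ and $D=O(LT^{3/4})$.*

We first relate the saturated system to the waiting time at the source.

**Lemma 3.** *Let $X$ be the number of packets that a saturated source injects in $\Delta$ cycles. Suppose that $\mathbb E\min(X,x)\ge(1+\eta)\lambda\Delta$ from every reachable state, for an integer $x$ and some $\eta>0$. Then the system is stable at load $\lambda$, and its mean wait at the source is at most*
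$$\frac b\lambda+2\Delta+\frac{\Delta^2+(x^2+2xb)/\lambda^2}{2\eta\Delta}. \tag{9}$$

*Proof.* At time $t$, reveal the traffic only up to the first packet not yet injected, and include its class in the state. Let $V_t$ be its age, or $0$ if it has not arrived.

Run a saturated copy for $\Delta$ cycles on the same packet sequence. Let $H$ be the sum of the inter-arrival times that follow its first $\min(X,x)$ packets. Each such time has mean $1/\lambda$ and second moment at most $2b/\lambda^2$. Whether the copy injects a packet is independent of the inter-arrival time that follows it. Hence, given the past,
$$\mathbb EH\ge(1+\eta)\Delta,\qquad \mathbb EH^2\le(x^2+2xb)/\lambda^2.$$

If the real source never runs out of packets in these cycles, it agrees with the copy. Otherwise $V_{t+\Delta}\le\Delta$. In both cases, $U=(V-\Delta)^+$ satisfies $U_{t+\Delta}\le(U_t+\Delta-H)^+$. Squaring as in [14] gives
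$$\mathbb EU_{t+\Delta}^2\le\mathbb EU_t^2-2\eta\Delta\,\mathbb EU_t+\Delta^2+\mathbb EH^2.$$
So the long-run average of $\mathbb EU$ over multiples of $\Delta$ is at most the last term of (9).

Throughout the block that starts at $t$, we have $V\le U_t+2\Delta$. Given $V$, the expected number of waiting packets is at most $b+\lambda V$. The mean queue is therefore bounded, and Little's law gives (9). ∎

*Proof of Theorem 4.*

**Light load:** A nonempty system completes a service at least every $L+T+1$ cycles. It is therefore nonempty for at most a fraction $\lambda(L+T+1)$ of the time. As $\lambda\to0$, a burst of $n\le L$ packets is thus alone in the system throughout its stay with probability tending to one.

Such a burst occupies $n$ consecutive slots and loses at most $r=K+n/T$ packets per lap. Its total number of attempts is at least
$$\sum_{j\ge0}(n-jr)^+\ge \frac{n^2}{2r},$$
which is at least $nT/3$ when $n\ge2KT$. For large $b$ and $L/b$, bursts with $2KT\le n\le L$ contain at least three quarters of all packets. Since $D\ge LN_d$, this proves (a).

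**Heavy load:** For large $M$, $b$ and $L/b$, Theorem 3 gives $\theta\ge\gamma/\sqrt T$ in every stationary regime, with an absolute $\gamma>0$. Take $\lambda=\gamma/(2\sqrt T)$. The saturated chain is finite, so Lemma 3 applies with $x=\Delta$ large and $\eta=1/2$. A stable system makes $\lambda(1+N_d)\le1$ attempts per cycle, which proves (b).

**Intermediate load:** Put $n=\lceil74T^{3/4}\rceil$, and run a saturated source for $3n$ laps from any reachable state. Use the windows of Section 4.3. Call an arc of four consecutive windows *good* if all its visits after the first are regular. By Lemma 2, each arc is good with probability at least $1/2$ when $M$, $b$ and $L/b$ are large.

Number the windows of a good arc from 1 to 4. Call a packet *young* if it is injected after lap $n$. Inequality (6) holds along every sample path, and here $Y_v=0$. So after lap $n$, each visit of windows 2, 3 and 4 injects at most $18K\sqrt T$ packets.

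Consider a young packet in window 3 or 4. By regularity, its window and the preceding one contain at most $36K\sqrt T$ packets of its class. They receive no more while it remains. Each of its deflections requires the removal of $K$ of these packets. Thus, within the run, its slot is refilled after at most $37\sqrt T$ laps.

At lap $2n$, windows 3 and 4 contain at least $K\min(n,T)\ge KT^{3/4}$ young packets. This is clear if all packets in window 4 are young. Otherwise, one packet there was deflected in each of laps $n,\dots,2n-1$. Its sink then removed $Kn$ packets from the two windows. By regularity none of these was young, so they occupied distinct slots, and those slots now hold young packets.

Each of these slots is refilled at least $\lfloor n/(37\sqrt T)\rfloor\ge T^{1/4}$ times in the last $n$ laps. A good arc therefore receives at least $KT$ packets.

There are $\lfloor m/4\rfloor$ disjoint arcs, and $L/8\le KT\lfloor m/4\rfloor\le L$. Hence $\mathbb E\min(X,L)\ge L/16$ for $\Delta=3nL$. Apply Lemma 3 with $x=L$, $\eta=1$ and $\lambda=1/(96n)$. Since $b\le L$, the mean wait at the source is $O(nL)$. Also $N_d\le1/\lambda$, so deflections add at most $96nL$ cycles. This proves (c). ∎

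### 4.5 Ring with Multiple Sources

Now let the ring have $N\ge2$ nodes, with $L\ge N$. Each node has a greedy sink followed by a saturated source, which immediately refills any slot freed by that sink. Each burst goes to a uniformly chosen other node, and $\theta$ is the total injection rate.

Define
$$q_\ell=\prod_{i=0}^{\ell-1}\Big(1-\frac iN\Big),\qquad \beta(N)=\frac{N-1}{q_2+\dots+q_N}.$$
Since $\sum_\ell q_\ell\sim\sqrt{\pi N/2}$ [10], we have $\beta(N)\sim\sqrt{2N/\pi}$.

**Theorem 5.** *For this ring, with $N$, $L$, $K$ and $T$ fixed,*
$$\limsup_{b\to\infty}\ \theta T\le\beta(N).$$
*If $2N\le L\le(K-1)T$ and $T\ge4N$, then $\theta T\to\beta(N)$.*

*Proof.* In this proof, implied constants may depend on $N$, $L$, $K$ and $T$.

Let $f(i)$ be the current destination of node $i$. After each injection at $i$, it is redrawn with probability $1/b$. Order simultaneous injections by node, and call the time between two redraws an *epoch*. An epoch contains a geometric number of injections with mean $b$. In each recurrent class, $\theta$ equals $b$ divided by the mean epoch length.

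**Slots collect on one cycle:** During an epoch, a slot accepted at $i$ is next addressed to $f(i)$. A sink that receives no new packets clears those addressed to it in $O(1)$ time. By induction from the leaves of the graph of $f$, all packets are addressed to nodes on cycles of $f$ after $O(1)$ time. The epoch outlasts this transient with probability $1-O(1/b)$.

Call a component of the graph *occupied* if it contains the destination of a packet in the ring. A redraw after the transient occurs at a node $i$ on an occupied cycle. All nodes of that cycle still lead to $i$, so the number of occupied components does not increase. If there are several, it decreases with probability at least $1/N$. Hence, all but a fraction $O(1/b)$ of the epochs start with one occupied component.

Suppose that the cycle of this component has $\ell$ nodes. Each slot visits them in turn, so their injection counts differ by $O(1)$. Summation by parts shows that each is the next node redrawn with probability $1/\ell+O(1/b)$. By Lemma 1(a), the mean epoch length is at least
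$$bT/\ell-O(1). \tag{10}$$

**Distribution of the cycle:** As $b\to\infty$, every limit of the stationary law of $f$ and its occupied cycle is stationary for the following chain. Choose a uniform node on the occupied cycle, redraw its destination, and occupy the cycle to which it now leads.

The occupied component never loses nodes, and it can grow until it contains all of them. So a stationary law is supported on connected maps without fixed points.

Suppose that one move changes such a map $f$ into $f'\ne f$ at node $i$. Every node leads to $i$, so $i$ lies on the cycles of both maps. The move has probability $1/((N-1)\ell(f))$, and its reverse has probability $1/((N-1)\ell(f'))$. Thus, the weights $\ell(f)$ are reversible.

The chain is irreducible on these maps by the last-exit argument [13]. After a redraw at $i$, the new destination lies on the cycle, so successive redraws can follow any walk. To reach a map $g$, walk to a node $z$ on its cycle. For each other node in turn, jump from $z$ to that node and follow $g$ back to $z$. Finally, step to $g(z)$.

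It follows that $\mathbb E[1/\ell]\to1/\bar\ell$, where $\bar\ell$ is the mean cycle length of a uniform connected map without fixed points. By Cayley's forest formula, the number of these maps with cycle length $\ell\ge2$ is
$$\binom N\ell(\ell-1)!\cdot\ell N^{N-\ell-1}=N^{N-1}q_\ell.$$
Since $\ell q_\ell=N(q_\ell-q_{\ell+1})$, we have $\sum_{\ell\ge2}\ell q_\ell=N-1$. Hence $\bar\ell=\beta(N)$, and (10) gives the upper bound.

**Equality:** Every epoch has mean length $O(b)$, so the exceptional epochs are negligible. It suffices to show that, with $f$ frozen and one occupied cycle, each node of the cycle accepts $t/T-O(1)$ packets in time $t$.

Start after the transient, and number these nodes in cycle order. Let $n_j$ packets be addressed to node $j$ at time $0$, so that $\sum_jn_j=L$. Let $A_j(t)$ count its acceptances in $(0,t]$, and put $E_j(t)=A_j(t)-t/T$.

For $t\ge L$, let $s\in[L,t]$ be the last time at which the ring contains no deflected packet for $j$. If there is no such time, put $s=L$. At each time in $(s,t]$, the queue of $j$ was full less than $L\le(K-1)T$ time units earlier. So the sink is busy throughout $(s,t]$. Counting its services up to its last deflection, when it is full, gives
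$$E_j(t)\ge E_j(s)-L/T-1.$$

If $s=L$, the right side is $-O(1)$. Otherwise, every packet sent to $j$ by time $s-L$ has been accepted by time $s$. Thus $A_j(s)\ge n_j+A_{j-1}(s-L)$, and
$$E_j(t)\ge E_{j-1}(s-L)+n_j-2L/T-1.$$
Around the cycle, the added terms sum to $L-\ell(2L/T+1)$. This is nonnegative because $L\ge2N$ and $T\ge4N$. Iterating backward in time gives $E_j(t)\ge-O(1)$. ∎

## 5 Numerical Evaluations

This section evaluates the closed forms above. We did not run simulations.

**One source:** Table 2 concerns framed sinks in the limit of Theorem 1. For comparison, a source that waits at a full sink achieves throughput $1/T$ under long bursts.

An isolated long burst fills whole frames, so its packets average $(T+1)/2$ attempts. This gives $p_d=(T-1)/(T+1)$ at light load. The rate equation of [1] places saturation at $1-p_d$. If the light-load value were held fixed, it would predict $2/(T+1)$, which is too low by a factor of about $\sqrt{T/2}$ for large $T$.

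*Table 2: Throughput and deflection probability with framed sinks.*

| $T$ | Waiting source | Prediction from light-load $p_d$ | Theorem 1 | $p_d$ at light load | $p_d$ at saturation |
|---|---|---|---|---|---|
| 2 | 0.50 | 0.67 | 0.75 | 0.33 | 0.25 |
| 4 | 0.25 | 0.40 | 0.58 | 0.60 | 0.42 |
| 8 | 0.13 | 0.22 | 0.44 | 0.78 | 0.56 |
| 16 | 0.06 | 0.12 | 0.32 | 0.88 | 0.68 |

**Sizing:** For greedy sinks, Theorem 3 gives $\theta=\Theta(1/\sqrt T)$ whenever $M\ge\sqrt T$ and $2K\sqrt T\le b\le L/\sqrt T$. Within this range, extra slots, sinks or buffer places change the throughput by at most a constant factor.

**Multiple sources:** We have $\beta(6)\approx2.82$ and $\beta(16)\approx4.05$. In the long-burst limit, a saturated six-node ring therefore uses less than half of its sink capacity. A sixteen-node ring uses at most about one quarter.

## 6 Conclusions

When finite ingress queues cause deflection, the ring itself sets the deflection probability. For one FIFO source and $b\ge2K$, we determined the resulting throughput up to constant factors. For $K\ge2$, $T\mid L$ and large $M$, $b$ and $L/b$, the optimum is the value given by Bulgarian solitaire. With $N$ saturated sources and very long bursts, the slots collect on one cycle of a random map, and at most about $\sqrt{2N/\pi}$ sinks stay busy.

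The constants in Theorems 3 and 4 are not optimized, so the fall in latency is established only for large $T$. We have not determined whether greedy sinks attain the leading constant in $\sqrt{2T}$. Multiple sources with moderate bursts, random service times, and the coupled rings of a mesh also remain open.
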